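# Transfer Learning for Functional Mean Estimation: A Short Proof of the Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Kim and Pu determined, up to logarithmic factors, how accurately the mean of a discretely sampled random function can be estimated with the help of related source populations. This paper gives a short proof of their theorem that treats common and independent designs together. The upper bound is a second-moment calculation for an average of Lagrange interpolants, and the lower bound comes from one Gaussian construction. The argument removes the logarithmic factors from the minimax rates, and the upper bound needs only bounded variances. Their adaptive rates are also recovered.

## 1. Introduction

In functional data analysis, each subject contributes a random curve that is usually seen only at finitely many points and with noise. Cai and Yuan (2011) found the optimal rates for estimating the mean of smooth curves. These rates depend on whether the subjects share their sampling points or draw them independently. Later work includes Berger, Hermann and Holzmann (2023) on uniform loss, and Chang and Hu (2026), who obtain rates without logarithmic loss for a single population of bounded, possibly rough curves.

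Transfer learning asks how much is gained from samples of related populations. Cai, Kim and Pu (2024), henceforth CKP, answered this question for the mean function under both designs. We give a simpler proof of their result.

### 1.1. Problem formulation

We observe a target sample and $K$ source samples,

$$
\begin{aligned}
Y^{[t]}_{ij}&=X^{[t]}_i(T^{[t]}_{ij})+\epsilon^{[t]}_{ij} &&(i\le n_t,\ j\le m_t),\\
Y^{[s,k]}_{ij}&=X^{[s,k]}_i(T^{[s,k]}_{ij})+\epsilon^{[s,k]}_{ij} &&(i\le n_s,\ j\le m_s,\ k\le K).
\end{aligned}
$$

The curves, the centered errors and the design points are mutually independent. Within each sample the curves are identically distributed measurable processes on $[0,1]$, with mean $f^{[t]}$ or $f^{[s,k]}$. The goal is to estimate $f^{[t]}$.

Let $\alpha^*$ be the largest integer strictly below $\alpha>0$. The class $\mathcal H_\alpha(L,M)$ consists of the functions with $\|f\|_\infty\le M$ and $|f^{(\alpha^*)}(x)-f^{(\alpha^*)}(x')|\le L|x-x'|^{\alpha-\alpha^*}$. We assume, for all $k$,

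$$
f^{[t]},f^{[s,k]}\in\mathcal H_{\alpha_m}(L_m,M_m),\qquad f^{[t]}-f^{[s,k]}\in\mathcal H_{\alpha_\delta}(L_\delta,M_\delta). \tag{1}
$$

The model $\mathcal P$ of CKP also requires $\mathbb P(|Z|\ge z)\le 2e^{-z^2/2\tau^2}$ for all $z>0$, whenever $Z$ is an error or a centered curve value $X(x)-\mathbb EX(x)$. We write $\mathcal P_2\supset\mathcal P$ for the model that requires only (1) and $\mathbb EZ^2\le4\tau^2$.

The upper bounds use one of two design conditions.

- **(C) Common design.** The target subjects share a fixed grid of $m_t$ points, and the source subjects share one of $m_s$ points. In a grid of $m$ points every gap, including the gaps to $0$ and $1$, is at most $C_0/m$.
- **(I) Independent design.** The target and source points are i.i.d. from unknown laws $\eta_t$ and $\eta_s$, whose densities are at least $c_0>0$.

### 1.2. Our contribution

For $n$ subjects with $m$ points each, define

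$$
\rho(\alpha,L;n,m)=\frac1n\vee
\begin{cases}
L^2m^{-2\alpha}&\text{(common design)},\\
L^{2/(2\alpha+1)}(mn)^{-2\alpha/(2\alpha+1)}&\text{(independent design)}.
\end{cases}
$$

With $N=Kn_s$, put

$$
\rho_t=\rho(\alpha_m,L_m;n_t,m_t),\qquad
\rho_\delta=\rho(\alpha_\delta,L_\delta;n_t,m_t),\qquad
\rho_s=\rho(\alpha_m,L_m;N,m_s).
$$

We prove that, under either design,

$$
\inf_{\widehat f}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E\|\widehat f-f^{[t]}\|_{\mathcal L^2}^2\ \asymp\ R:=\rho_t\wedge(\rho_\delta\vee\rho_s), \tag{2}
$$

and that the same holds for $\mathcal P_2$. The main result of CKP (their Theorems 2.2, 2.3, 3.2 and 3.3) is (2) with logarithmic factors in the upper bound and with design densities also bounded above. Setting $\rho_s=\infty$ when there are no sources gives their Theorems 2.1 and 3.1. We also attain the adaptive rates of their Theorems 2.4 and 3.4. All upper bounds are proved for the estimators defined below, which differ from theirs.

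CKP use local least squares with random subsampling and truncation. Their proofs rest on six propositions and seven lemmas, mostly proved in a four-part supplement. (This count is taken from their article; we have not examined the supplement.) Our proof of (2) occupies Sections 5.1 and 5.2 and uses three observations.

1. **Averaged interpolants have bounded weights for every design.** If the nodes come from separated windows, Lagrange's formula bounds the weights directly. The only bad event is an empty window. No random matrix has to be inverted, and no concentration inequality or truncation is needed.
2. **Pooled observations are nearly uncorrelated.** Given the sorted random design points, two distinct responses have covariance $O(1/n)$. This handles both the dependence within a curve and the differences among the sources.
3. **A subject supplies at most one Gaussian observation per cell.** With suitably chosen curves, all terms of the lower bound follow from counting the subjects who visit a cell.

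Several ingredients are borrowed. The two-step transfer scheme is that of CKP. Averaging exact fits goes back to Jacobi (1841), and fitting through separated groups of points to Bartlett (1949). Chang and Hu (2026) interpolate nodewise means on a common grid; for random designs they use a piecewise polynomial fit with a check on the Gram matrix. Aronow and Lopatto (2026) use local interpolation with bounded weights for variance estimation under a random design. Our lower bound follows the method of Assouad (1983), with the usual bump functions (Tsybakov, 2009). The adaptation devices are credited where they appear.

### 1.3. Organization and notation

Sections 2 and 3 state the results for the two designs. Section 4 discusses their limits, and Section 5 contains all proofs.

Fix an integer $d\ge0$ with $\alpha_m\vee\alpha_\delta\le d+1$, which is also the degree condition of CKP. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d$ and the model and design constants, but not on $n_t,m_t,n_s,m_s,K$. For a random function $g$, let

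$$\|g\|_*^2=\sup_{x\in[0,1]}\mathbb E\,g(x)^2 .$$

This dominates $\mathbb E\int g^2\,d\eta$ for every probability measure $\eta$, and in particular $\mathbb E\|g\|^2_{\mathcal L^2}$.

We pool the sources into one sample of $N$ subjects and put $f^{[s]}=K^{-1}\sum_kf^{[s,k]}$. By convexity, $f^{[s]}\in\mathcal H_{\alpha_m}(L_m,M_m)$ and $f^{[t]}-f^{[s]}\in\mathcal H_{\alpha_\delta}(L_\delta,M_\delta)$.

## 2. Transfer learning under a common design

### 2.1. Methodology and upper bound

One linear smoother serves both designs.

> **Algorithm 1 (Averaged interpolation $\mathcal I$).** The input is a list of pairs $(t_a,y_a)$ and an integer $J\ge1$.
>
> 1. Partition $[0,1]$ into $J$ equal *cells*, and cut each cell into $2d+1$ equal intervals. The closures of the odd-numbered intervals are the $d+1$ *windows* of the cell.
> 2. If some window of a cell contains no $t_a$, output $0$ on that cell.
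> 3. Otherwise, choose one pair from each window and form the polynomial of degree at most $d$ through them. On that cell, output the average of these polynomials over all choices.

We write $\mathcal Iy$ for the output. When $\mathcal I$ is applied to a function $g$, it acts on the values $g(t_a)$.

> **Algorithm 2 (Conventional and transfer estimators).** Let $\mathcal I^{[t]}$ and $\mathcal I^{[s]}$ be the smoothers of the target and the pooled source sample. Compute
> $$\widehat f_{\rm CL}=\mathcal I^{[t]}y^{[t]},\qquad \widehat f^{[s]}=\mathcal I^{[s]}y^{[s]},\qquad \widehat f_{\rm TL}=\widehat f^{[s]}+\mathcal I^{[t]}\big(y^{[t]}-\widehat f^{[s]}\big).$$

Under a common design, a sample with $m$ grid points supplies $m$ pairs. Each pair is a grid point and the average response at that point. For each of the two samples we take

$$J=1\vee\Big\lfloor \frac{m}{2(d+1)C_0}\Big\rfloor. \tag{3}$$

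**Theorem 2.1 (Upper bound under a common design).** *Under (C), uniformly over $\mathcal P_2$,*

$$\|\widehat f_{\rm CL}-f^{[t]}\|_*^2\lesssim\rho_t,\qquad \|\widehat f_{\rm TL}-f^{[t]}\|_*^2\lesssim\rho_\delta\vee\rho_s .$$

The estimator with the smaller bound therefore has risk $\lesssim R$.

### 2.2. Matching lower bound

The lower bound needs no condition on the gaps.

**Theorem 2.2 (Lower bound under a common design).** *For any target and source grids, every estimator satisfies $\sup_{\mathbb P\in\mathcal P}\mathbb E\|\widehat f-f^{[t]}\|^2_{\mathcal L^2}\gtrsim R$.*

### 2.3. Adaptive estimation

Given $d$, only the choice between the two estimators depends on the smoothness. CKP make this choice with held-out target curves. Those curves are seen only on the target grid, while the gain from transfer lies between the grid points, so we compare the two estimators directly. The rule has the form of the confidence thresholding estimator of Cai and Pu (2024) and of the limited translation rule of Efron and Morris (1971).

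> **Algorithm 3 (Adaptation under a common design).**
>
> 1. If $m_s\le m_t$, output $\widehat f=\widehat f_{\rm CL}$.
> 2. Otherwise set $\lambda=(\log m_t)/\sqrt N$. Let $\widehat f(x)$ be the point of $[\widehat f_{\rm TL}(x)-\lambda,\ \widehat f_{\rm TL}(x)+\lambda]$ nearest to $\widehat f_{\rm CL}(x)$.

**Theorem 2.3 (Adaptive estimation under a common design).** *Under (C), uniformly over $\mathcal P$, the output of Algorithm 3 satisfies*

$$\|\widehat f-f^{[t]}\|_*^2\lesssim\rho_t\wedge\Big(\rho_\delta+\rho_s+\frac{\log^2N}{N}\Big).$$

The corresponding bound of CKP contains the same term $\log^2N/N$, together with logarithmic factors on $1/n_t$.

## 3. Transfer learning under an independent design

### 3.1. Methodology and upper bound

Algorithms 1 and 2 are unchanged. A sample with $n$ subjects and $m$ points each now supplies all $mn$ pairs $(T_{ij},Y_{ij})$. One number $v>0$, the intended squared error, tunes both samples through

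$$J=\lceil vmn\rceil. \tag{4}$$

**Theorem 3.1 (Upper bound under an independent design).** *Under (I), uniformly over $\mathcal P_2$ and $v$,*

$$
\|\widehat f_{\rm CL}-f^{[t]}\|_*^2\lesssim v\quad\text{if }v\ge\rho_t,\qquad\quad
\|\widehat f_{\rm TL}-f^{[t]}\|_*^2\lesssim v\quad\text{if }v\ge\rho_\delta\vee\rho_s .
$$

At $v=R$ one of the two conditions holds, which gives the upper bound in (2).

### 3.2. Matching lower bound

The lower bound holds even when the design laws are known.

**Theorem 3.2 (Lower bound under an independent design).** *For any $\eta_t$ and $\eta_s$, every estimator satisfies $\sup_{\mathbb P\in\mathcal P}\mathbb E\|\widehat f-f^{[t]}\|^2_{\mathcal L^2}\gtrsim R$.*

### 3.3. Adaptive estimation

Here we use hold-out selection, as CKP do; see Györfi et al. (2002, Chapter 7) and Wegkamp (2003) for the method. Since $v$ is the only tuning parameter and $R\ge1/n_t$, just $O(\log n_t)$ candidates are needed. With so few candidates, a variance bound suffices. Following CKP, we give the target sample $2n_t$ subjects, which affects only constants.

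> **Algorithm 4 (Adaptation under an independent design).**
>
> 1. Split the target subjects into a training half and a test half. Put $H=\sqrt{1+\log n_t}$.
> 2. For each $v=2^{-j}$ with integer $0\le j\le\log_2n_t$, compute $\widehat f_{\rm CL}$ and $\widehat f_{\rm TL}$ from the training half and the sources. Clip their values to $[-H,H]$, and call the resulting collection $\mathcal G$.
> 3. Output a function $\widehat f\in\mathcal G$ that minimizes $\sum(Y-g(T))^2$ over $g\in\mathcal G$, the sum running over the test observations.

**Theorem 3.3 (Adaptive estimation under an independent design).** *Under (I), uniformly over $\mathcal P_2$, the output of Algorithm 4 satisfies*

$$\mathbb E\|\widehat f-f^{[t]}\|^2_{\mathcal L^2}\lesssim R+\frac{\log^2n_t}{n_t}.$$

Both branches of the corresponding bound of CKP contain a term at least as large as $\log^2n_t/n_t$, so their adaptive rate follows.

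## 4. Discussion

The phase transitions described by CKP are read off from $R$. By (2), they hold without logarithmic gaps and under bounded variances alone. When $R\le1$, the constants in (2) depend on $L_m$ and $L_\delta$ only through a positive lower bound for them, so the displayed powers of these radii are also sharp.

Algorithm 1 is designed for a short proof. It ignores observations outside the windows, and its constants grow quickly with $d$, so we make no claim about its numerical performance. We also do not claim that the logarithms in Theorems 2.3 and 3.3 are necessary. Finally, the lower bound uses the absence of smoothness constraints on individual curves in the model of CKP. A model with such constraints would need a separate argument.

## 5. Proofs

### 5.1. Proof of Theorems 2.1 and 3.1

Consider either the target sample or the pooled source sample. It has $n$ independent subjects with $m$ observations each. Let $f$ be the average of their mean functions, so that $f=f^{[t]}$ or $f=f^{[s]}$. List its pairs $(t_a,y_a)$ in increasing order of $t_a$, and put $\mathbf t=(t_a)$ and $e_a=y_a-f(t_a)$. Set $\kappa=0$ under (C) and $\kappa=1$ under (I).

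**Lemma 5.1.** *For all $a,b$, we have $|\mathbb E(e_ae_b\mid\mathbf t)|\lesssim n^{-1}+\kappa\mathbf 1\{a=b\}$.*

*Proof.* Let $\zeta_{ij}(x)=X_i(x)+\epsilon_{ij}-f(x)$, so that $\mathbb E\zeta_{ij}(x)^2\le\sigma^2:=8\tau^2+4M_m^2$. For fixed $j$ and $x$, these variables are independent over $i$ and their means sum to zero. Hence

$$\mathbb E\Big(\sum_i\zeta_{ij}(x)\Big)^2\le n\sigma^2. \tag{5}$$

Under (C), $e_a=n^{-1}\sum_i\zeta_{ia}(t_a)$, and the claim follows from (5) and Cauchy–Schwarz.

Under (I), the $\nu=mn$ design points are i.i.d. and almost surely distinct. Given $\mathbf t$, the labels $(i,j)$ are therefore attached to $t_1,\dots,t_\nu$ by a uniformly random bijection, independent of the processes $\zeta_{ij}$. This gives $\mathbb E(e_a^2\mid\mathbf t)\le\sigma^2$.

For $a\ne b$, the two labels form a uniformly random ordered pair of distinct labels. With $S=\sum_{i,j}\zeta_{ij}$, and with $x=t_a$ and $x'=t_b$ held fixed,

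$$\nu(\nu-1)\,\mathbb E(e_ae_b\mid\mathbf t)=\mathbb E\,S(x)S(x')-\sum_{i,j}\mathbb E\,\zeta_{ij}(x)\zeta_{ij}(x').$$

By (5) and Minkowski's inequality, $\|S\|_*^2\le m^2n\sigma^2$. The right side is thus at most $2m^2n\sigma^2$ in absolute value, while $\nu(\nu-1)\ge m^2n^2/2$. ∎

**Proposition 5.2.** *Suppose $f=h+u$, where $u\in\mathcal H_\alpha(L,M)$ and $\alpha\le d+1$. Let $\widehat h$ be a random function independent of the sample. Let $v\ge\rho(\alpha,L;n,m)$, and choose $J$ by (3) under (C) and by (4) under (I). Then*

$$\|\widehat h+\mathcal I(y-\widehat h)-f\|_*^2\lesssim v+\|\widehat h-h\|_*^2 .$$

*Proof.* Fix $x$. Let $W_0,\dots,W_d$ be the sets of indices $a$ for which $t_a$ lies in the respective windows of the cell of $x$. Let $G$ be the event that none of these sets is empty.

*Weights.* The cell has length $1/J$, and its windows are at least $1/((2d+1)J)$ apart. So for any choice of indices $a_l\in W_l$, the Lagrange coefficients satisfy

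$$\Big|\prod_{k\ne l}\frac{x-t_{a_k}}{t_{a_l}-t_{a_k}}\Big|\le(2d+1)^d .$$

On $G$, a given $a\in W_l$ occurs in a fraction $1/|W_l|$ of the choices. Consequently $\mathcal Iy(x)=\sum_l\sum_{a\in W_l}w_ay_a$, where the weights depend only on $x$ and $\mathbf t$, vanish off $G$, and satisfy

$$|w_a|\le\frac{(2d+1)^d}{|W_l|}\quad(a\in W_l),\qquad\quad \sum_a|w_a|\lesssim1. \tag{6}$$

*Error terms.* With $\Delta=\widehat h-h$, linearity gives

$$\widehat h+\mathcal I(y-\widehat h)-f=(\mathcal Iu-u)+\mathcal Ie+(\Delta-\mathcal I\Delta).$$

On $G$, the smoother reproduces polynomials of degree at most $d$ on the cell, because each interpolant does. The Taylor polynomial of $u$ at $x$ of degree $\alpha^*\le d$ is within $LJ^{-\alpha}$ of $u$ on the closed cell. Therefore (6) gives

$$|\mathcal Iu(x)-u(x)|\lesssim LJ^{-\alpha}+M\mathbf 1_{G^c}. \tag{7}$$

By Lemma 5.1 and (6),

$$\mathbb E\big[(\mathcal Ie(x))^2\mid\mathbf t\big]\lesssim\frac1n\Big(\sum_a|w_a|\Big)^2+\kappa\sum_aw_a^2\lesssim\frac1n+\kappa\sum_l\frac1{1+|W_l|}. \tag{8}$$

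Since $\Delta$ is independent of $\mathbf t$, Minkowski's inequality, applied conditionally on $\mathbf t$, and (6) give $\|\Delta-\mathcal I\Delta\|_*\lesssim\|\Delta\|_*$. It remains to show that (7) and (8) contribute $O(v)$ to the mean squared error.

*Common design.* Here $J\gtrsim m$. If $m\ge2(d+1)C_0$, each window is longer than $C_0/m$, so $G$ holds. Otherwise $m$ is bounded and $M\lesssim Lm^{-\alpha}$. In both cases (7) gives

$$\|\mathcal Iu-u\|_\infty\lesssim Lm^{-\alpha}. \tag{9}$$

As $\kappa=0$, the contribution is $\lesssim L^2m^{-2\alpha}+1/n\le2v$.

*Independent design.* Each $|W_l|$ is binomial with $mn$ trials and a success probability $p\ge c_0/((2d+1)J)$. Hence

$$\mathbb E\frac1{1+|W_l|}=\int_0^1(1-p+pz)^{mn}\,dz\le\frac1{mnp}\lesssim\frac J{mn}.$$

Since $\mathbf 1_{G^c}\le\sum_l(1+|W_l|)^{-1}$, the contribution is

$$\lesssim L^2J^{-2\alpha}+\frac J{mn}+\frac1n .$$

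The condition $v\ge\rho(\alpha,L;n,m)$ says exactly that $1/n\le v$ and $L^2(vmn)^{-2\alpha}\le v$. With $J=\lceil vmn\rceil$, the last sum is therefore at most $4v$. ∎

To prove both theorems, apply the proposition three times. With $h=\widehat h=0$, it bounds the error of $\widehat f_{\rm CL}$ on the target sample and the error of $\widehat f^{[s]}$ on the source sample. On the target sample with $h=f^{[s]}$, $\widehat h=\widehat f^{[s]}$ and $u=f^{[t]}-f^{[s]}$, it then bounds the error of $\widehat f_{\rm TL}$. ∎

### 5.2. Proof of Theorems 2.2 and 3.2

Put $v=R\wedge1$. Since $R\le1\vee L_m^2$, it suffices to prove a lower bound of order $v$. Define

$$J(\alpha,L)=4\big\lceil(L^2/v)^{1/(2\alpha)}\big\rceil .$$

By the definition of $R$, at least one of the following cases holds. Fix one that does.

- **(a)** $v\le\rho_t\wedge\rho_s$. Take $J=J(\alpha_m,L_m)$, and call both the target and the pooled source sample *active*.
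- **(b)** $v\le\rho_t\wedge\rho_\delta$. Take $J=J(\alpha_m,L_m)\wedge J(\alpha_\delta,L_\delta)$. Call only the target sample active, and set all source curves to zero.

In either case, for each active sample, with its own $n$ and $m$, one of the two pairs $(\alpha,L)$ satisfies

$$J=J(\alpha,L)\qquad\text{and}\qquad v\le\rho(\alpha,L;n,m). \tag{10}$$

*Construction.* Fix a nonzero $C^\infty$ function $\phi$ supported in $(0,1)$, with $|\phi|\le1$. For $r\le J$, the function $\phi_r(x)=\phi(Jx-r+1)$ is supported in $I_r=((r-1)/J,r/J)$. Let $\beta=c\sqrt v$ for a small constant $c>0$. Given $\theta\in\{-1,1\}^J$, assign to each active subject $i$ the curve

$$X_i=\sum_rZ_{ir}\phi_r,\qquad Z_{ir}\sim\mathcal N(\beta\theta_r,\tau^2)\ \text{ independently}.$$

Its mean is $f_\theta=\beta\sum_r\theta_r\phi_r$. Let all errors be $\mathcal N(0,\tau^2)$. The tail condition of $\mathcal P$ holds because the $\phi_r$ have disjoint supports and $|\phi_r|\le1$.

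We have $\|f_\theta\|_\infty\le c$. For $k=\alpha^*$, the bounds on the $k$th and $(k+1)$th derivatives give

$$|f_\theta^{(k)}(x)-f_\theta^{(k)}(x')|\lesssim\beta J^k\big(1\wedge J|x-x'|\big)\le\beta J^\alpha|x-x'|^{\alpha-k}.$$

Moreover, $\beta J^\alpha\le c\,8^\alpha(1\vee L)$ whenever $J\le J(\alpha,L)$. So for small $c$, the function $f_\theta$ lies in $\mathcal H_{\alpha_m}(L_m,M_m)$, and in case (b) also in $\mathcal H_{\alpha_\delta}(L_\delta,M_\delta)$. The differences $f^{[t]}-f^{[s,k]}$ equal $0$ in case (a) and $f_\theta$ in case (b). Hence (1) holds, and all these distributions belong to $\mathcal P$.

*Counting visitors.* Say that a subject *visits* $I_r$ if one of its design points lies there. Choose $r$ uniformly at random, independently of the design. We claim that, in each active sample, the probability of more than $1/v$ visitors to $I_r$ is at most $1/4$.

This is trivial if $v\le1/n$. Otherwise (10) gives $J\ge4m$ under a common design and $J\ge4vmn$ under an independent design. In the first case, at most a quarter of the intervals are visited at all. In the second, the expected number of visitors is at most $mn/J\le1/(4v)$, and Markov's inequality proves the claim.

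There are at most two active samples. So the total number $V_r$ of active visitors to $I_r$ satisfies

$$\frac1J\sum_r\mathbb P(V_r\le2/v)\ge\frac12. \tag{11}$$

*Bayes risk.* Draw $\theta$ uniformly and fix $r$. Condition on the design, the errors, any randomization of the estimator, and all $\theta_{r'}$ and $Z_{ir'}$ with $r'\ne r$. The sign $\theta_r$ is still uniform, and $\widehat f$ is now a function of the $V_r$ coefficients $Z_{ir}$ of the visitors. Their joint densities $p_\pm$ under $\theta_r=\pm1$ have overlap

$$\int p_+\wedge p_-=2\Phi\big(-\beta\sqrt{V_r}/\tau\big),$$

where $\Phi$ is the standard normal distribution function. By the parallelogram law,

$$\tfrac12\|\widehat f-\beta\phi_r\|^2_{\mathcal L^2(I_r)}+\tfrac12\|\widehat f+\beta\phi_r\|^2_{\mathcal L^2(I_r)}\ge\frac{\beta^2\|\phi\|^2_{\mathcal L^2}}J .$$

The conditional expected loss on $I_r$ is thus at least the product of the right sides of the last two displays. Taking expectations, summing over $r$ and using (11), we obtain

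$$\sup_{\mathbb P\in\mathcal P}\mathbb E\|\widehat f-f^{[t]}\|^2_{\mathcal L^2}\ge c^2\,\|\phi\|^2_{\mathcal L^2}\,\Phi\big(-\sqrt2\,c/\tau\big)\,v .$$

This proves both lower bounds and completes the proof of (2). ∎

### 5.3. Proof of Theorem 2.3

If $m_s\le m_t$, then $\rho_t\le\rho_\delta+\rho_s$, and Theorem 2.1 gives the result. Suppose $m_s>m_t$. Since $|\widehat f-\widehat f_{\rm TL}|\le\lambda$, Theorem 2.1 gives

$$\|\widehat f-f^{[t]}\|_*^2\lesssim\rho_\delta+\rho_s+\lambda^2. \tag{12}$$

We next show that the risk is also $\lesssim\rho_t$. With $e_a=y^{[s]}_a-f^{[s]}(t_a)$, write $\widehat f_{\rm TL}-\widehat f_{\rm CL}=\mu+\xi$, where

$$\mu=(\mathrm{Id}-\mathcal I^{[t]})\,\mathcal I^{[s]}f^{[s]},\qquad \xi=(\mathrm{Id}-\mathcal I^{[t]})\,\mathcal I^{[s]}e .$$

The definition of $\widehat f$ gives

$$|\widehat f-\widehat f_{\rm CL}|=(|\mu+\xi|-\lambda)_+\le|\mu|+(|\xi|-\lambda)_+ .$$

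Writing $\mathcal I^{[s]}f^{[s]}=f^{[s]}+(\mathcal I^{[s]}f^{[s]}-f^{[s]})$ and using (6) and (9), we find

$$\|\mu\|_\infty\lesssim L_m\big(m_t^{-\alpha_m}+m_s^{-\alpha_m}\big)\lesssim\sqrt{\rho_t}.$$

For $\xi$ we use two standard facts about the sub-Gaussian norm (Vershynin, 2018, Propositions 2.5.2 and 2.6.1). First, $\|Z\|_{\psi_2}$ is equivalent to the least $s$ such that $\mathbb P(|Z|\ge z)\le2e^{-z^2/s^2}$ for all $z>0$. Second, independent centered variables satisfy $\|\sum Z_i\|_{\psi_2}^2\lesssim\sum\|Z_i\|_{\psi_2}^2$.

Each $e_a$ is an average of $N$ independent centered sub-Gaussian variables, so $\|e_a\|_{\psi_2}\lesssim N^{-1/2}$. By (6) and the triangle inequality, the same bound holds for $\xi(x)$. Hence, for a constant $c>0$,

$$\mathbb E(|\xi(x)|-\lambda)_+^2\le\int_0^\infty4z\,e^{-cN(\lambda^2+z^2)}\,dz=\frac{2}{cN}\,e^{-c\log^2m_t}\lesssim m_t^{-2\alpha_m}.$$

Together with Theorem 2.1, these bounds give $\|\widehat f-f^{[t]}\|_*^2\lesssim\rho_t$.

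If $L_m^2m_t^{-2\alpha_m}\le1/N$, then $\rho_t\le\rho_\delta+\rho_s$, and this bound already proves the theorem. Otherwise $\log m_t\lesssim1+\log N$, so $\lambda^2\lesssim\rho_s+\log^2N/N$. Then (12) supplies the other half of the minimum. ∎

### 5.4. Proof of Theorem 3.3

Write $f=f^{[t]}$. For bounded $n_t$, the loss is bounded while $R\ge1/n_t$. We may therefore assume that $n_t$ is large enough that $H\ge M_m$ and $\rho_t\le1$. Then clipping cannot increase the error, and the grid contains some $v\in[R,2R)$. With $\ell(g)=\int(g-f)^2d\eta_t$, Theorem 3.1 gives

$$\mathbb E\min_{g\in\mathcal G}\ell(g)\lesssim R. \tag{13}$$

Condition on the training half and the sources, and write $\mathbb E'$ for the conditional expectation. Let $\widehat\ell(g)$ be the average over the test observations of

$$(Y-g(T))^2-(Y-f(T))^2=(g-f)^2(T)-2\,(g-f)(T)\,\big(Y-f(T)\big).$$

Then $\widehat f$ minimizes $\widehat\ell$ over $\mathcal G$. Each term has mean $\ell(g)$ and second moment at most $(4H^2+32\tau^2)\ell(g)$. Averaging within a subject does not increase the second moment, and the subjects are independent. Hence

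$$\mathbb E'\big(\widehat\ell(g)-\ell(g)\big)^2\lesssim H^2\ell(g)/n_t .$$

For $\ell>0$ and any real $\widehat\ell$, we have $\ell\le2\widehat\ell+(\widehat\ell-\ell)^2/\ell$. If $\ell(g)=0$, then $\widehat\ell(g)=0$ almost surely. Therefore

$$\ell(\widehat f)\le2\min_{g\in\mathcal G}\widehat\ell(g)+\sum_{g\in\mathcal G:\ \ell(g)>0}\frac{\big(\widehat\ell(g)-\ell(g)\big)^2}{\ell(g)},$$

and so

$$\mathbb E'\ell(\widehat f)\lesssim\min_{g\in\mathcal G}\ell(g)+\frac{H^2|\mathcal G|}{n_t}.$$

Now $H^2|\mathcal G|\lesssim(1+\log n_t)^2$ and $c_0\|\widehat f-f\|^2_{\mathcal L^2}\le\ell(\widehat f)$. Taking expectations and using (13) completes the proof. ∎
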